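\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\begin{frontmatter}

\title{Compressed Sensing Algorithm for Lempel-Ziv Compressible Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We propose a polynomial-time compressed sensing algorithm for signals that are close to having a Lempel-Ziv (LZ77) parsing with $k$ phrases.
From $k(\varepsilon^{-1}\log N)^{O(1)}$ non-adaptive linear measurements of an arbitrary signal of length $N$, it computes with high probability an estimate whose squared error is at most $1+\varepsilon$ times that of the best $k$-phrase signal, up to an exponentially small additive term.
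For constant $\varepsilon$, the number of measurements is optimal up to a polylogarithmic factor.
The analysis of the algorithm resembles the counterexample analysis of query learning for multi-terminal decision diagrams.
\end{abstract}

\end{frontmatter}

\section{Introduction}

\emph{Compressed sensing} is the recovery of a signal $\bm{x}\in\mathbb{R}^N$ from a short vector $\Phi\bm{x}$ of linear measurements, where the matrix $\Phi$ is chosen in advance \citep{CRT06,D06}.
It is well understood for sparse signals.
With $O(\varepsilon^{-1}k\log(N/k))$ random measurements, an efficient decoder comes within a factor of $1+\varepsilon$ of the error of the best $k$-sparse approximation \citep{GLPS12}.
A guarantee of this form is called an \emph{$\ell_2/\ell_2$ guarantee}.

An \emph{LZ77 parsing} \citep{ZL77} cuts a signal into phrases, each of which is a single entry or a copy of an earlier part.
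Sparse, piecewise constant and periodic signals have short parsings, and so do signals described by small grammars or decision diagrams.
No basis has to be specified, because the repeated patterns come from the signal itself.

\emph{Universal compressed sensing} asks for recovery under such a general notion of compressibility.
A number of measurements close to the description length is known to be enough \citep{JMB14,JM16}, but the decoders that prove this search through all short descriptions.
Efficient recovery was left open by Jalali, Maleki and Baraniuk \citep{JMB14}, and Jalali and Maleki \citep{JM16} suggested basing it on universal compression algorithms.
To our knowledge, no polynomial-time decoder was known that recovers every $k$-phrase signal stably from even $(k\log N)^{O(1)}$ measurements.

In this paper, we solve this problem for LZ77 with a random matrix designed for the purpose.
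Our starting point is the use of representatives in Nakamura's query learning algorithm for \emph{ordered multi-terminal binary decision diagrams (OMTBDDs)} \citep{N23}.
An OMTBDD with $m$ variables represents a vector of length $2^m$, and its nodes represent distinct dyadic blocks of that vector.
The learner keeps one representative for each node found so far and classifies other blocks by tests with multi-valued answers.
Given a counterexample, it passes from the true value to the hypothesis value through a chain of intermediate values.
A place where two neighbors in the chain differ yields a new representative.
The work is charged to nodes, so the number of possible values does not enter the query bounds.

Three things prevent a direct use of this method.
Queries are adaptive, and measurements are not.
Blocks of a noisy signal need not be equal to each other.
Finally, LZ77 copies are not aligned with dyadic blocks: for odd $p$ and $N\ge 2p^2$, the indicator vector of the multiples of $p$ has at most four phrases, while its OMTBDD has at least $p$ nodes.
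We therefore replace the classification of a block by a convex fit with shifted representatives.
Like the intermediate values above, the fits form a chain, with one fit for each block length.
We show that if the hypothesis is far from optimal, two neighbors in this chain differ in a way that is correlated over many blocks.
Then a randomly sampled block of the difference is a good new representative, and such a sample can be extracted from measurements made beforehand.

We prove that $O(k(\varepsilon^{-1}\log N)^{22})$ measurements with coefficients in $\{0,\pm1\}$ give the $\ell_2/\ell_2$ guarantee with factor $1+\varepsilon$ against all $k$-phrase signals in polynomial time, up to an exponentially small additive term (Theorem~\ref{th:lz}).
At least $k-2$ measurements are necessary.
The underlying result (Theorem~\ref{th:main}) also allows a copy to be rescaled and a polynomial of bounded degree to be added to it.
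As a further consequence, one fixed $\{0,\pm1\}$-matrix with $k(\log N)^{O(1)}$ rows permits efficient exact recovery of all $k$-phrase signals with polynomially bounded integer entries (Corollary~\ref{cor:all}).
The exponents are large, and we make no claim of practicality.

\paragraph{Related Work}

Minimum complexity pursuit \citep{JMB14} minimizes Kolmogorov complexity and is not computable.
Compressible signal pursuit \citep{JM16} searches a codebook exhaustively.
Entropy-based decoders for stationary sources were studied in \citep{ZBD15,JP17}, where the optimization is approached by Markov chain Monte Carlo methods without a polynomial time bound.
The closest result is the gradient method of Beygi, Jalali, Maleki and Mitra \citep{BJMM19}.
It is efficient under the assumption that the given compression code maps every input to a nearest codeword, or to a point close to it, and its error bound multiplies the distortion by a factor of order $N/M$ for $M$ measurements.
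Model-based compressed sensing likewise needs exact or approximate projection algorithms for the model \citep{BCDH10,HIS15}.
We know of no such algorithms for $k$-phrase signals, and we assume none.
On the other hand, those methods work with Gaussian matrices, which ours does not.
In string processing, compressible strings have been reconstructed from adaptive substring queries \citep{FPV21}, and their compressed size has been estimated from sketches \citep{BCC23}.

The algorithm of \citep{N23} extends that of \citep{N05}.
Its classification trees go back to \citep{KV94} and its counterexample analysis to \citep{RS93}.
We also borrow the following tools.
The grouping of blocks by phrase boundaries is the argument behind block trees \citep{BCG21}.
Our fit uses an atomic norm \citep{CRPW12}, and our sampling uses subsampling at geometric rates \citep{IW05}.
That a sampled row captures part of the top singular direction of a matrix is the idea of length-squared sampling \citep{FKV04}; see also \citep{BT19} for data points used as dictionary elements.
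The proof further uses an energy increment as in weak regularity \citep{FK99}, and barycentric spanners \citep{AK08}.

\section{Preliminaries}

Let $N=2^m$ with $m\ge1$, and let $[N]=\{0,\dots,N-1\}$.
Other lengths can be padded with zeros, which adds at most two phrases.
Vectors are written in bold, and $\|\cdot\|$ is the Euclidean norm.
For $I\subseteq[N]$, $\bm{x}_I\in\mathbb{R}^N$ is the vector that agrees with $\bm{x}$ on $I$ and is zero elsewhere.
For an interval $I$, $\bm{x}[I]\in\mathbb{R}^{|I|}$ is the sequence of entries of $\bm{x}$ in $I$.
For an integer $\sigma$ with $|\sigma|<N$, the \emph{shift} $S_\sigma\bm{x}$ has $i$th entry $x_{i-\sigma}$ if $i-\sigma\in[N]$, and $0$ otherwise.

A \emph{block of level $\ell$} is an interval $[j2^\ell,(j+1)2^\ell)\subseteq[N]$ with integer $j$.
The set of these blocks is denoted by $\cB_\ell$ ($\ell=0,\dots,m$).
For $b\in\cB_\ell$ with $\ell<m$, the \emph{parent} $b^+$ is the block of level $\ell+1$ that contains $b$.

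An \emph{LZ77 parsing} of $\bm{y}\in\mathbb{R}^N$ is a partition of $[N]$ into intervals, called \emph{phrases}, such that each phrase $I$ is a single position or satisfies $y_i=y_{i-\sigma}$ for all $i\in I$, for some $1\le\sigma\le\min I$.
A phrase may overlap its source.
The smallest number of phrases is denoted by $z(\bm{y})$.
More generally, in a \emph{parsing of order $D\geq 1$}, each phrase $I$ is a single position or satisfies
\[
y_i=\beta y_{i-\sigma}+\pi(i)\quad(i\in I)\qquad\text{or}\qquad y_i=\pi(i)\quad(i\in I).
\]
Here $\beta\in\mathbb{R}$, $1\le\sigma\le\min I$, and $\pi$ is a polynomial of degree less than $D-1$ (zero if $D=1$), all depending on $I$.
An LZ77 parsing is a parsing of order $1$.

A \emph{recovery scheme} consists of a random matrix $\Phi$, drawn independently of $\bm{x}$, and a decoder that computes $\hat{\bm{x}}\in\mathbb{R}^N$ from $\Phi$ and $\Phi\bm{x}$.
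The estimate need not have $k$ phrases.
Running time is the number of arithmetic operations, square roots and comparisons on real numbers.

We use the following form of the Johnson-Lindenstrauss lemma \citep{A03}.
If $\Psi$ is a $q\times N$ matrix of independent uniform signs, then for each $\bm{u}\in\mathbb{R}^N$ and $0<\eta\le1/2$,
\begin{equation}
\Pr\left[\,\left|q^{-1}\|\Psi\bm{u}\|^2-\|\bm{u}\|^2\right|>\eta\|\bm{u}\|^2\right]\le 2\exp(-q\eta^2/6).\label{eq:jl}
\end{equation}

\section{Block Dictionaries}

In a small OMTBDD, the blocks of each level take few distinct values.
This fails for $k$-phrase signals, but it becomes true again if each block is viewed inside a suitably placed larger interval.

A \emph{window} of $b\in\cB_\ell$, $\ell<m$, is an interval $W_b$ of length $2^{\ell+1}$ with $b\subseteq W_b\subseteq[N]$.
We call $\bm{y}$ \emph{$(k,D)$-repetitive} if, for every $\ell<m$, there are windows $W_b$ ($b\in\cB_\ell$) and a partition of $\cB_\ell$ into at most $k$ \emph{groups} such that
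\[
\dim\operatorname{span}\{\bm{y}[W_b]\mid b\in g\}\le D\quad\text{for every group } g.
\]
A signal that has a parsing of order $D$ with at most $k$ phrases is $(4k,D)$-repetitive (Lemma~\ref{lem:parse}).
Groups and windows appear only in the analysis, and the decoder never finds them.

\begin{example}
Let $\bm{y}$ have an odd period $p\le2^\ell$.
Its blocks of level $\ell$ can take $p$ different values.
However, every block except the last has a window that starts at a multiple of $p$, and $\bm{y}$ is the same on all these windows.
Thus two groups are enough at this level.
\end{example}

The decoder stores its representatives in a \emph{dictionary}.
This is a finite set $\cA\subset\mathbb{R}^N$ of unit vectors, called \emph{atoms}, that contains the standard basis and is closed under negation.
Let $\cA(b)$ be the set of atoms whose support lies in block $b$.
Note that $\cA(b)\subseteq\cA(b^+)$.

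Fix a vector $\bm{r}$ and a parameter $\lambda>0$.
For nonnegative coefficients $\alpha=(\alpha_{\bm{a}})_{\bm{a}\in\cA(b)}$, let $|\alpha|=\sum_{\bm{a}}\alpha_{\bm{a}}$, $\bm{c}(\alpha)=\sum_{\bm{a}}\alpha_{\bm{a}}\bm{a}$ and
\[
\cost_b(\alpha)=\|\bm{r}_b-\bm{c}(\alpha)\|^2+\lambda^2|\alpha|^2 .
\]
Let $J(b,\cA)$ be the minimum of this cost.
The vector $\bm{c}(\alpha)$ is the same for all minimizers (Lemma~\ref{lem:fit}).
We call it the \emph{fit} of $\bm{r}$ on $b$ and denote it by $\bm{c}(b,\cA)$.

The fit is determined by the inner products of $\bm{r}$ with the atoms, and these can be estimated from measurements.
A \emph{probe} of level $\ell$, rate $p$ and height $q$ is a pair $(Z,\Psi)$.
The set $Z$ is a union of blocks of level $\ell$, each included independently with probability $p$, and $\Psi$ is an independent $q\times N$ matrix of independent uniform signs.
The probe measures $\Psi\bm{x}_Z$, so it contributes $q$ rows with entries in $\{0,\pm1\}$ to $\Phi$.
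Given a parameter $\eta>0$, we say that the probe
\begin{itemize}
\item \emph{isolates} a block $b$ if $b\subseteq Z$ and $\|\bm{r}_Z\|^2\le3\|\bm{r}_b\|^2$, and
\item is \emph{accurate} for $\cA$ if $|q^{-1}\ip{\Psi\bm{r}_Z}{\Psi\bm{a}}-\ip{\bm{r}_Z}{\bm{a}}|\le\eta\|\bm{r}_Z\|$ for all $\bm{a}\in\cA$.
\end{itemize}
An accurate probe that isolates $b^+$ gives good estimates of the fits on both $b$ and $b^+$.

\begin{remark}
The tests in a node classification tree \citep{N23} are chosen after the nodes that they distinguish have been found.
A probe is chosen before the dictionary is known, and its height has to grow only with $\log|\cA|$.
For the same reason, polynomially many useless atoms do little harm.
Our decoder therefore does not try to recognize the probes that isolate a block, and makes atoms from all of them.
\end{remark}

\section{Algorithm}

The decoder, called Recover-LZ, starts from the hypothesis $\bm{h}=\bm{0}$ and works in rounds.
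In each round it grows a dictionary for the residual $\bm{r}=\bm{x}-\bm{h}$ and then adds an estimated fit of $\bm{r}$ to $\bm{h}$.
By linearity, it can compute $\Psi\bm{r}_Z$ for every probe.

\subsection{Hypothesis Data Structure}

During a round, $\bm{h}$ is fixed and the decoder builds dictionaries $\cA_0\subseteq\cA_1\subseteq\dots\subseteq\cA_T$.
The \emph{initial dictionary} $\cA_0$ consists of the following vectors and their negations:
\begin{itemize}
\item the standard basis vectors, and
\item for every block $b$ and all shifts $\sigma_1,\dots,\sigma_D$, the vectors of one orthonormal basis of $\operatorname{span}\{\bm{h}_b,(S_{\sigma_1}\bm{h})_b,\dots,(S_{\sigma_D}\bm{h})_b\}$.
\end{itemize}
Atoms of the second kind correct places where the target repeats itself and the hypothesis does not.

For each step $t$ and level $\ell$, define
\[
\bm{c}^t_\ell=\sum_{b\in\cB_\ell}\bm{c}(b,\cA_t),\qquad
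J^t_\ell=\sum_{b\in\cB_\ell}J(b,\cA_t),\qquad
\bm{d}^t_\ell=\bm{c}^t_\ell-\bm{c}^t_{\ell+1}\quad(\ell<m).
\]
The vector $\bm{c}^t_0$ is almost equal to $\bm{r}$, and $\bm{c}^t_m$ can be estimated from a single probe of rate $1$.
They are connected by
\begin{equation}
\bm{r}-\bm{c}^t_m=(\bm{r}-\bm{c}^t_0)+\sum_{\ell=0}^{m-1}\bm{d}^t_\ell .\label{eq:chain}
\end{equation}
This is the counterpart of the chain used to analyze a counterexample.
The decoder cannot compute the whole of $\bm{d}^t_\ell$, but it can estimate it on a block whose parent is isolated.
The shifts of such estimates become the new atoms.

\subsection{Pseudocode}\label{sec:code}

The parameters of the scheme are positive integers $k$ and $D$, and real numbers $\varepsilon\in(0,1]$ and $\nu,\delta\in(0,1/2]$.
Set
\begin{gather*}
\tau=\frac{\varepsilon}{42mD},\qquad \lambda=\frac{\tau^2}{30},\qquad \eta=\frac{\lambda\tau^2}{2100},\qquad \theta=\frac{\tau^2}{16},\\
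R=\left\lceil\log_2\frac1\nu\right\rceil,\qquad T=\left\lceil\frac{m+1}{\lambda^2}\right\rceil,\qquad H=\left\lceil\log_2\frac{(m+1)N}{\theta}\right\rceil,\\
P=\left\lceil\frac{22(m+1)}{\theta}\left(k+\ln\frac{2RTm}{\delta}\right)\right\rceil,\\
A=3(D+1)(2N)^{D+1}+8N^2Tm(H+1)P .
\end{gather*}
The matrix $\Phi$ consists of the following independent probes.
\begin{itemize}
\item For each of the $R$ rounds, each step $t=0,\dots,T-1$, each level $1,\dots,m$ and each rate $2^{-j}$ ($j=0,\dots,H$), there are $P$ \emph{ordinary probes} of height $\lceil6\eta^{-2}\ln(8A)\rceil$.
\item For each round, there is one \emph{final probe} of level $m$, rate $1$ and height $\lceil6\eta^{-2}\ln(8AR/\delta)\rceil$.
\end{itemize}
The decoder is shown in Algorithms~\ref{alg:main}--\ref{alg:fit}.
In the degenerate case where one of $k$, $D$, $1/\varepsilon$, $\ln(1/\delta)$ and $R$ exceeds $N$, we instead let $\Phi$ be the identity matrix and output $\bm{x}$.

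\begin{algorithm}[tb]
\caption{Recover-LZ($\Phi,\Phi\bm{x}$)}\label{alg:main}
{\small
\begin{algorithmic}[1]
\ENSURE an estimate of $\bm{x}$
\STATE $\bm{h}\gets\bm{0}$
\FOR{$i=1$ to $R$}
\STATE $\cA_0\gets$ the initial dictionary for $\bm{h}$
\FOR{$t=0$ to $T-1$}
\STATE $\cA_{t+1}\gets\mbox{Grow-Dictionary}(\cA_t,\bm{h},i,t)$
\ENDFOR
\STATE $\bm{h}\gets\bm{h}+\mbox{Fit}([N],\cA_T,\bm{h},Z,\Psi)$ for the final probe $(Z,\Psi)$ of round $i$
\ENDFOR
\STATE \textbf{return} $\bm{h}$
\end{algorithmic}}
\end{algorithm}

\begin{algorithm}[tb]
\caption{Grow-Dictionary($\cA,\bm{h},i,t$)}\label{alg:grow}
{\small
\begin{algorithmic}[1]
\ENSURE a dictionary containing $\cA$
\STATE $\cA'\gets\cA$
\FOR{$\ell=0$ to $m-1$}
\FOR{all ordinary probes $(Z,\Psi)$ of round $i$, step $t$ and level $\ell+1$}
\FOR{all $b'\in\cB_\ell$ with $b'\subseteq Z$}
\STATE $\hat{\bm{d}}\gets\mbox{Fit}(b',\cA,\bm{h},Z,\Psi)-\bigl(\mbox{Fit}((b')^+,\cA,\bm{h},Z,\Psi)\bigr)_{b'}$\label{line:diff}
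\FOR{all shifts $\sigma$ and all $b\in\cB_\ell$ with $(S_\sigma\hat{\bm{d}})_b\ne\bm{0}$}
\STATE Add $\pm(S_\sigma\hat{\bm{d}})_b/\|(S_\sigma\hat{\bm{d}})_b\|$ to $\cA'$.\label{line:add}
\ENDFOR
\ENDFOR
\ENDFOR
\ENDFOR
\STATE \textbf{return} $\cA'$
\end{algorithmic}}
\end{algorithm}

\begin{algorithm}[tb]
\caption{Fit($b,\cA,\bm{h},Z,\Psi$)}\label{alg:fit}
{\small
\begin{algorithmic}[1]
\ENSURE an estimate of the fit of $\bm{x}-\bm{h}$ on $b$
\STATE $\tilde r_{\bm{a}}\gets q^{-1}\ip{\Psi\bm{x}_Z-\Psi\bm{h}_Z}{\Psi\bm{a}}$ for all $\bm{a}\in\cA(b)$, where $q$ is the height of the probe
\STATE $E\gets\max_{\bm{a}}|\tilde r_{\bm{a}}|$
\STATE Let $F(\alpha)=\|\bm{c}(\alpha)\|^2-2\sum_{\bm{a}}\alpha_{\bm{a}}\tilde r_{\bm{a}}+\lambda^2|\alpha|^2$.
\STATE Find $\hat\alpha\ge0$ with $F(\hat\alpha)\le0$ and $F(\hat\alpha)\le\min_{\alpha\ge0}F(\alpha)+\eta E^2/4$.\label{line:qp}
\STATE \textbf{return} $\bm{c}(\hat\alpha)$
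\end{algorithmic}}
\end{algorithm}

\subsection{Example of Algorithm Execution}

We illustrate the first step, ignoring estimation errors.
Let $\bm{x}=(1,1,-1,1,1,-1,\dots)$, and let $N$ be much larger than $\lambda^{-2}$.
In the first round $\bm{r}=\bm{x}$, and $\cA_0$ contains only signed standard basis vectors.
A direct calculation gives $\bm{c}^0_\ell=\bm{x}/(1+\lambda^22^\ell)$.
So short blocks are fitted almost perfectly, and the fit at the top level is almost zero.

Consider a level whose block length $L=2^\ell$ is about $\lambda^{-2}$.
There $\bm{d}^0_\ell$ is a constant fraction of $\bm{x}$, so Line~\ref{line:diff} of Grow-Dictionary reveals a block of $\bm{x}$ up to scale.
Every block of this level is the sum of one truncated shift of the revealed block and at most two signed basis vectors.
Thus its cost falls from $\Theta(L)$ to at most $\lambda^2(\sqrt L+2)^2=O(1)$, whether or not that block was sampled.
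In the next step, the disagreement in the chain appears at a higher level.

\subsection{Correctness and Efficiency}

\begin{theorem}\label{th:main}
The matrix $\Phi$ of Section~\ref{sec:code} has entries in $\{0,\pm1\}$ and
\[
O\left(\left(k+\log\frac1\delta\right)\left(\frac{D\log N}{\varepsilon}\right)^{20}\log\frac1\nu\right)
\]
rows, and Recover-LZ runs in time $N^{O(D)}$.
For every $\bm{x}\in\mathbb{R}^N$ and every $(k,D)$-repetitive $\bm{y}$, its output $\hat{\bm{x}}$ satisfies
\[
\|\bm{x}-\hat{\bm{x}}\|^2\le(1+\varepsilon)\|\bm{x}-\bm{y}\|^2+\nu\|\bm{x}\|^2
\]
with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
See \ref{app:main}.
\end{proof}

Since $\log(1/\delta)$ is added to $k$, we can afford a union bound over $N^{O(k)}$ signals.
For LZ77 parsings, this lets the decoder reuse one matrix at all scales of magnitude, which almost removes the dependence of the number of rows on the precision.

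\begin{theorem}\label{th:lz}
Let $k\ge2$ and $B\ge1$ be integers, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$.
There is a recovery scheme with a $\{0,\pm1\}$-matrix of
\[
O\left(\left(k+\log\frac B\delta\right)\left(\frac{\log N}{\varepsilon}\right)^{22}\right)
\]
rows and decoding time $(NB)^{O(1)}$ such that, for every $\bm{x}\in\mathbb{R}^N$ with $\|\bm{x}\|\le2^B$,
\[
\|\bm{x}-\hat{\bm{x}}\|^2\le(1+\varepsilon)\min_{z(\bm{y})\le k}\|\bm{x}-\bm{y}\|^2+2^{-B}
\]
holds with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
See \ref{app:lz}.
\end{proof}

The linear dependence on $k\le N$ cannot be improved.
The signals supported on the first $k-2$ positions have at most $k$ phrases, and a matrix with fewer than $k-2$ rows annihilates a direction in this subspace.
Draw $\bm{x}$ uniformly from the ball of radius $2^B$ in the subspace.
The output of a decoder is constant along each chord in the annihilated direction, so it is within distance $1$ of $\bm{x}$ with probability only $O(\sqrt k\,2^{-B})$.

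\section{Applications}

\subsection{Exact Recovery with a Fixed Matrix}

\begin{corollary}\label{cor:all}
For positive integers $k$ and $K$, there is a $\{0,\pm1\}$-matrix $\Phi$ with $O(k\log^{20}N\log^2(NK))$ rows such that every $\bm{x}\in\{-K,\dots,K\}^N$ with $z(\bm{x})\le k$ is recovered exactly from $\Phi\bm{x}$ in time polynomial in $N$ and $\log K$.
\end{corollary}
\begin{proof}
Each phrase is specified by a value, or by a length and a shift.
So there are at most $C=(N^2+2K+2)^k$ such signals, and they are $(4k,1)$-repetitive by Lemma~\ref{lem:parse}.
Apply Theorem~\ref{th:main} with $\bm{y}=\bm{x}$, $\varepsilon=1$, $\nu=1/(5NK^2)$ and $\delta=1/(2C)$.
With probability at least $1/2$, the matrix gives $\|\bm{x}-\hat{\bm{x}}\|<1/2$ for all of them, and rounding recovers $\bm{x}$.
\end{proof}

Each measurement here is an integer of absolute value at most $NK$.
Thus $\Phi$ is a \emph{linear} compressor whose output has $k(\log NK)^{O(1)}$ bits.
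Given $\Phi$, this output can be maintained under additive updates of $\bm{x}$ arriving in any order, and only the final vector needs to be compressible.

\subsection{Other Signal Classes}

The table of values of an OMTBDD with $n$ nodes and real sink labels has at most $4n$ phrases.
Indeed, the table of an internal node is a repetition of the table of its $0$-child followed by a repetition of the table of its $1$-child.
In a depth-first traversal, each sink contributes one phrase, each edge contributes at most two (a first copy and its repetitions), and the repetitions of the root contribute at most one.
So Theorem~\ref{th:lz} applies with $k=4n$ for any number of sinks.
It also applies with $k=O(g)$ to signals generated by a grammar of size $g$, since their LZ77 size is $O(g)$ \citep{R03}.

For constant $D$, Theorem~\ref{th:main} and Lemma~\ref{lem:parse} give a polynomial-time scheme for parsings of order $D$.
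These include piecewise polynomials of degree less than $D-1$, and signals in which earlier parts recur with a different gain and, for $D\ge2$, a different offset.

\section{Conclusions and Future Work}

We gave a polynomial-time recovery scheme that competes with the best $k$-phrase approximation of any signal using a number of measurements nearly linear in $k$.
As in query learning for OMTBDDs, new representatives are taken from places where two neighbors in a chain of intermediate hypotheses disagree.
Convex fits and random probes make this possible for noisy signals, unaligned copies and non-adaptive measurements.

It remains open whether the polylogarithmic factor can be reduced to about $\log N$, and whether a similar guarantee is possible in polynomial time with a Gaussian matrix.
We also have not treated noise added to the measurements themselves.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

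Lemmas~\ref{lem:fit}--\ref{lem:probe} give the properties of fits and probes that we need.
Lemma~\ref{lem:round} analyzes one round.

\begin{lemma}\label{lem:fit}
Let $\alpha^*$ minimize $\cost_b$ for a dictionary $\cA$, and let $\bm{c}=\bm{c}(\alpha^*)$ and $J=J(b,\cA)$. Then
\begin{enumerate}
\item[(F1)] $|\ip{\bm{r}_b-\bm{c}}{\bm{a}}|\le\lambda\|\bm{r}_b\|$ for all $\bm{a}\in\cA(b)$,
\item[(F2)] $\|\bm{r}_b-\bm{c}\|^2\le J=\ip{\bm{r}_b-\bm{c}}{\bm{r}_b}\le\|\bm{r}_b\|^2$, and
\item[(F3)] $\|\bm{c}(\alpha)-\bm{c}\|^2\le\cost_b(\alpha)-J$ for all $\alpha\ge0$.
\end{enumerate}
In particular, the fit is unique, and $\cA\subseteq\cA'$ implies
\begin{equation}
\|\bm{c}(b,\cA)-\bm{c}(b,\cA')\|^2\le J(b,\cA)-J(b,\cA').\label{eq:mono}
\end{equation}
\end{lemma}
\begin{proof}
A minimizer exists because the cost tends to infinity with $|\alpha|$.
Comparison with $\alpha=0$ gives $J\le\|\bm{r}_b\|^2$, and hence $\lambda|\alpha^*|\le\|\bm{r}_b\|$.
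The first-order conditions say that $\ip{\bm{r}_b-\bm{c}}{\bm{a}}\le\lambda^2|\alpha^*|$ for all $\bm{a}\in\cA(b)$, with equality if $\alpha^*_{\bm{a}}>0$.
Since $\cA(b)$ is closed under negation, (F1) follows.
Summing the equalities with weights $\alpha^*_{\bm{a}}$ gives $\ip{\bm{r}_b-\bm{c}}{\bm{c}}=\lambda^2|\alpha^*|^2$, which proves (F2).
Next,
\[
\cost_b(\alpha)-J=\ip{\nabla\cost_b(\alpha^*)}{\alpha-\alpha^*}+\|\bm{c}(\alpha)-\bm{c}\|^2+\lambda^2(|\alpha|-|\alpha^*|)^2,
\]
and the first term on the right is nonnegative by optimality.
This proves (F3).
For (\ref{eq:mono}), apply (F3) for $\cA'$ to a minimizer for $\cA$ extended by zeros.
\end{proof}

\begin{lemma}\label{lem:est}
Let $\bm{r}=\bm{x}-\bm{h}$.
If a probe $(Z,\Psi)$ is accurate for $\cA$ and $b\subseteq Z$, then the coefficients $\hat\alpha$ found by $\mathrm{Fit}(b,\cA,\bm{h},Z,\Psi)$ satisfy
\[
\cost_b(\hat\alpha)\le J(b,\cA)+\frac{\tau^2}{300}\|\bm{r}_Z\|^2 .
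\]
\end{lemma}
\begin{proof}
Let $Y=\|\bm{r}_Z\|\ge\|\bm{r}_b\|$.
For $\bm{a}\in\cA(b)$ we have $\ip{\bm{r}_Z}{\bm{a}}=\ip{\bm{r}_b}{\bm{a}}$.
So accuracy gives $E\le2Y$ and
\[
\bigl|\cost_b(\alpha)-\|\bm{r}_b\|^2-F(\alpha)\bigr|\le2\eta Y|\alpha|\quad\text{for all }\alpha\ge0 .
\]
From $F(\hat\alpha)\le0$ and $2\eta\le\lambda$, we get $\lambda^2|\hat\alpha|^2\le\cost_b(\hat\alpha)\le Y^2+Y\lambda|\hat\alpha|$.
Thus $\lambda|\hat\alpha|\le2Y$.
A minimizer $\alpha^*$ of the cost has $\lambda|\alpha^*|\le Y$.
Therefore
\[
\cost_b(\hat\alpha)-\cost_b(\alpha^*)\le2\eta Y(|\hat\alpha|+|\alpha^*|)+\frac{\eta E^2}{4}\le\frac{7\eta}{\lambda}Y^2=\frac{\tau^2}{300}Y^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:probe}
Fix $\bm{r}$ with $\|\bm{r}\|=1$ and a dictionary $\cA$ with $|\cA|\le A$.
\begin{enumerate}
\item[(1)] A final probe is accurate with probability at least $1-\delta/(2R)$.
\item[(2)] Let $\mathcal{U}\subseteq\cB_\ell$ satisfy $\sum_{b\in\mathcal{U}}\|\bm{r}_b\|^2\ge\theta$.
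Then there is $j\in\{0,\dots,H\}$ such that an ordinary probe of level $\ell$ and rate $2^{-j}$ is accurate and isolates a block of $\mathcal{U}$ with probability at least $\theta/(22(m+1))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $Z$.
If $\bm{r}_Z=\bm{0}$, the probe is accurate.
Otherwise, apply (\ref{eq:jl}) to the vectors $\bm{r}_Z/\|\bm{r}_Z\|\pm\bm{a}$ and use the polarization identity.
This shows that a probe of height $q$ is inaccurate with probability at most $4A\exp(-q\eta^2/6)$.
The bound is at most $\delta/(2R)$ for a final probe, which proves (1), and at most $1/2$ for an ordinary probe.

For (2), call $\|\bm{r}_b\|^2$ the weight of $b$, and let $\omega_1\ge\omega_2\ge\cdots$ be the weights of the blocks of $\mathcal{U}$.
Since $\sum_{n=1}^N1/n\le m+1$, some $n$ satisfies $n\omega_n\ge\theta/(m+1)$.
Choose $p=2^{-j}\in(\omega_n/2,\omega_n]$.
Then $0\le j\le H$ and $p\le1/n$.
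Let $\mathcal{U}'$ consist of the $n$ heaviest blocks of $\mathcal{U}$.
Exactly one block $b\in\mathcal{U}'$ is included in $Z$ with probability $np(1-p)^{n-1}\ge np/e$.
Independently, the included blocks outside $\mathcal{U}'$ have total weight at most $2p$ with probability at least $1/2$, by Markov's inequality.
If both events occur, $b$ is isolated because its weight is at least $p$.
Together with accuracy, the success probability is at least $np/(4e)\ge\theta/(8e(m+1))$, and $8e<22$.
\end{proof}

Every dictionary built by the decoder has at most $A$ atoms.
Indeed, there are fewer than $2N$ blocks and fewer than $2N$ shifts, so $|\cA_0|\le3(D+1)(2N)^{D+1}$.
A round has $Tm(H+1)P$ ordinary probes.
Each of them adds at most $8N^2$ atoms, because a shifted block meets at most two blocks of its level.

\begin{lemma}\label{lem:round}
Fix $\bm{x}$, a $(k,D)$-repetitive $\bm{y}$, and the hypothesis $\bm{h}$ at the start of a round.
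With probability at least $1-\delta/R$ over the probes of that round, the next hypothesis $\bm{h}'$ satisfies
\[
\|\bm{x}-\bm{h}'\|^2\le\|\bm{x}-\bm{y}\|^2+\frac\varepsilon2\|\bm{x}-\bm{h}\|^2 .
\]
\end{lemma}
\begin{proof}
Let $\bm{r}=\bm{x}-\bm{h}$ and $\bm{f}=\bm{y}-\bm{h}$.
If $\bm{r}=\bm{0}$, then Fit returns $\bm{0}$ and there is nothing to prove.
Otherwise, by homogeneity, assume $\|\bm{r}\|=1$.
We first define the event on which the round succeeds.
Then we show, through three claims, that at some step every term of (\ref{eq:chain}) is almost orthogonal to $\bm{f}$.

Fix windows and groups for $\bm{y}$ at every level.
For a step $t<T$ and a level $\ell<m$, write $\bm{d}=\bm{d}^t_\ell$.
For $b\in\cB_\ell$ and a group $g$ of this level, define
\[
\rho_b=\|\bm{r}_{b^+}\|,\qquad \bm{u}_b=(\bm{d}_b)[W_b],\qquad
w_g=\sum_{b\in g}\rho_b^2,\qquad Q_g=\sum_{b\in g}\bm{u}_b\bm{u}_b^{\top},
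\]
and let $\mu_g$ be the largest eigenvalue of $Q_g$.
Thus $\bm{u}_b$ is the part of $\bm{d}$ on $b$, written in the coordinates of the window.
We have $\sum_gw_g=2$, and (F2) gives
\[
\|\bm{u}_b\|\le\|(\bm{r}-\bm{c}^t_\ell)_b\|+\|(\bm{r}-\bm{c}^t_{\ell+1})_{b^+}\|\le2\rho_b .
\]

Call $g$ \emph{active} if $\mu_g>\tau^2w_g$; this implies $w_g>0$.
Call a block $b$ of an active group $g$ \emph{useful} if
\begin{equation}
\bm{u}_b^{\top}Q_g\bm{u}_b>\frac{\mu_g^2}{2w_g}\rho_b^2 ;\label{eq:useful}
\end{equation}
this implies $\rho_b>0$.
We have $\sum_{b\in g}\bm{u}_b^{\top}Q_g\bm{u}_b=\operatorname{tr}Q_g^2\ge\mu_g^2$.
The blocks that are not useful contribute at most $\mu_g^2/2$ to this sum, and a useful block contributes at most $4\mu_g\rho_b^2$.
Hence
\begin{equation}
\sum_{b\in g,\ b\text{ useful}}\rho_b^2\ge\frac{\mu_g}{8}.\label{eq:mass}
\end{equation}

Call an active group \emph{found} if some ordinary probe of step $t$ and level $\ell+1$ is accurate for $\cA_t$ and isolates the parent of one of its useful blocks.
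Condition on the probes of the earlier steps.
This fixes $\cA_t$, the active groups and the useful blocks.
Let $\mathcal{G}$ be any set of active groups with $\sum_{g\in\mathcal{G}}\mu_g\ge\tau^2$.
A parent has two children, so by (\ref{eq:mass}) the parents of the useful blocks in $\mathcal{G}$ have total weight at least $\tau^2/16=\theta$.
By Lemma~\ref{lem:probe}(2), the probability that no group of $\mathcal{G}$ is found is at most
\[
\exp\left(-\frac{P\theta}{22(m+1)}\right)\le e^{-k}\frac{\delta}{2RTm}.
\]
Take a union bound over the at most $2^k$ sets $\mathcal{G}$ and over all $t$ and $\ell$, and use Lemma~\ref{lem:probe}(1).
With probability at least $1-\delta/R$, both of the following hold.
\begin{enumerate}
\item[(E1)] For all $t<T$ and $\ell<m$, the sum of $\mu_g$ over the active groups that are not found is less than $\tau^2$.
\item[(E2)] The final probe is accurate for $\cA_T$.
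\end{enumerate}
We assume (E1) and (E2) from now on.

By (F2) and (\ref{eq:mono}), $\sum_{\ell=0}^mJ^t_\ell$ lies in $[0,m+1]$ and does not increase with $t$.
So at some step $t<T$ it decreases by at most $(m+1)/T\le\lambda^2$.
Fix such a step.
By (\ref{eq:mono}),
\begin{equation}
\sum_{\ell=0}^m\|\bm{c}^{t+1}_\ell-\bm{c}^t_\ell\|^2\le\lambda^2 .\label{eq:stable}
\end{equation}
The following claims concern this step and an arbitrary level $\ell<m$.
For $b\in\cB_\ell$, let
\[
s_b=\max_{\bm{a}\in\cA_{t+1}(b)}|\ip{\bm{d}}{\bm{a}}| .
\]

\begin{claim}\label{cl:1}
$\sum_{b\in\cB_\ell}s_b^2\le25\lambda^2$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:1}]
An atom $\bm{a}\in\cA_{t+1}(b)$ also belongs to $\cA_{t+1}(b^+)$.
Applying (F1) to both blocks gives $|\ip{\bm{d}^{t+1}_\ell}{\bm{a}}|\le\lambda\|\bm{r}_b\|+\lambda\rho_b$.
Thus
\[
s_b\le\lambda\|\bm{r}_b\|+\lambda\rho_b+\|(\bm{d}^t_\ell-\bm{d}^{t+1}_\ell)_b\| .
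\]
By the triangle inequality and (\ref{eq:stable}), $(\sum_bs_b^2)^{1/2}\le\lambda+\sqrt2\lambda+2\lambda\le5\lambda$.
\end{proof}

\begin{claim}\label{cl:2}
$\sum_g\mu_g\le4\tau^2$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:2}]
The inactive groups contribute at most $\tau^2\sum_gw_g=2\tau^2$.
The active groups that are not found contribute at most $\tau^2$ by (E1).

Let $g$ be found, and let $b'\in g$ be a useful block whose parent is isolated by an accurate probe $(Z,\Psi)$.
Then $\|\bm{r}_Z\|^2\le3\rho_{b'}^2$.
Consider Line~\ref{line:diff} of Grow-Dictionary for this probe and $b'$.
By Lemma~\ref{lem:est} and (F3), each of the two calls returns a vector within distance $\tau\rho_{b'}/10$ of the true fit.
So $\|\hat{\bm{d}}-\bm{d}_{b'}\|\le\tau\rho_{b'}/5$, and in particular $\|\hat{\bm{d}}\|\le3\rho_{b'}$.
Let $\bm{p}=\hat{\bm{d}}[W_{b'}]/\rho_{b'}$.
By (\ref{eq:useful}) and $\tau<\sqrt{\mu_g/w_g}$,
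\[
\|Q_g^{1/2}\bm{p}\|\ge\frac{\mu_g}{\sqrt{2w_g}}-\frac{\tau\sqrt{\mu_g}}{5}\ge\left(\frac1{\sqrt2}-\frac15\right)\frac{\mu_g}{\sqrt{w_g}}\ge\frac{\mu_g}{2\sqrt{w_g}} .
\]
For $b\in g$, let $\sigma$ be the shift that takes $W_{b'}$ to $W_b$.
Then $\ip{\bm{u}_b}{\bm{p}}=\ip{\bm{d}}{(S_\sigma\hat{\bm{d}})_b}/\rho_{b'}$.
The vector $(S_\sigma\hat{\bm{d}})_b$ has norm at most $3\rho_{b'}$, and by Line~\ref{line:add} it is a multiple of an atom in $\cA_{t+1}(b)$.
Hence $|\ip{\bm{u}_b}{\bm{p}}|\le3s_b$, and
\[
9\sum_{b\in g}s_b^2\ge\sum_{b\in g}\ip{\bm{u}_b}{\bm{p}}^2=\|Q_g^{1/2}\bm{p}\|^2\ge\frac{\mu_g^2}{4w_g}\ge\frac{\tau^2\mu_g}{4}.
\]
By Claim~\ref{cl:1}, the found groups contribute at most $36\cdot25\lambda^2/\tau^2=\tau^2$.
\end{proof}

\begin{claim}\label{cl:3}
$|\ip{\bm{d}}{\bm{f}}|\le\frac92D\tau\|\bm{f}\|$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{cl:3}]
Assume $\bm{f}\ne\bm{0}$, and define $\zeta_b>0$ by $\zeta_b^2=\|\bm{f}[W_b]\|^2+\|\bm{f}\|^2/N$.
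A window of $b$ lies within $b$ and its two neighbors, so each position is in at most three windows.
Thus $\sum_b\zeta_b^2\le4\|\bm{f}\|^2$.

Consider a group $g$.
The vectors $\bm{y}[W_b]/\zeta_b$ ($b\in g$) span a space of some dimension $n\le D$.
Choose $b_1,\dots,b_n\in g$ whose vectors span a parallelepiped of maximum volume.
By Cramer's rule, every $b\in g$ satisfies
\[
\bm{y}[W_b]=\sum_{j=1}^n\beta_{bj}\frac{\zeta_b}{\zeta_{b_j}}\bm{y}[W_{b_j}]\quad\text{with }|\beta_{bj}|\le1 ,
\]
where the sum is empty if $n=0$.
Let $\bm{p}_j=\bm{f}[W_{b_j}]/\zeta_{b_j}$, so that $\|\bm{p}_j\|\le1$.
Since $\bm{f}=\bm{y}-\bm{h}$, we obtain
\begin{equation}
\bm{f}[W_b]=\zeta_b\sum_{j=1}^n\beta_{bj}\bm{p}_j+\bm{v}_b,\qquad
\bm{v}_b=\sum_{j=1}^n\beta_{bj}\frac{\zeta_b}{\zeta_{b_j}}\bm{h}[W_{b_j}]-\bm{h}[W_b].\label{eq:split}
\end{equation}
The first equation shows that $\|\bm{v}_b\|\le(D+1)\zeta_b$.
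We substitute it into $\ip{\bm{d}}{\bm{f}}=\sum_b\ip{\bm{u}_b}{\bm{f}[W_b]}$ and bound the two parts.

For each $g$ and $j$, the Cauchy-Schwarz inequality gives
\[
\Bigl|\sum_{b\in g}\zeta_b\beta_{bj}\ip{\bm{u}_b}{\bm{p}_j}\Bigr|\le\Bigl(\sum_{b\in g}\zeta_b^2\Bigr)^{1/2}\sqrt{\mu_g}.
\]
Summing over $j$ and $g$, and using the same inequality and Claim~\ref{cl:2}, bounds the first part by $D\cdot2\|\bm{f}\|\cdot2\tau=4D\tau\|\bm{f}\|$.

For the second part, note that $\bm{h}[W_{b_j}]=(S_{\sigma_j}\bm{h})[W_b]$, where $\sigma_j$ takes $W_{b_j}$ to $W_b$.
Place $\bm{v}_b$ on $W_b$ and restrict it to $b$.
By (\ref{eq:split}), the result lies in the span of $\bm{h}_b,(S_{\sigma_1}\bm{h})_b,\dots,(S_{\sigma_n}\bm{h})_b$.
This span has an orthonormal basis of at most $D+1$ atoms in $\cA_0(b)\subseteq\cA_{t+1}(b)$.
Hence
\[
|\ip{\bm{u}_b}{\bm{v}_b}|\le\sqrt{D+1}\,s_b\|\bm{v}_b\|\le(D+1)^{3/2}s_b\zeta_b .
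\]
By Claim~\ref{cl:1}, the sum over $b$ is at most $10(D+1)^{3/2}\lambda\|\bm{f}\|\le D^2\tau^2\|\bm{f}\|\le\frac12D\tau\|\bm{f}\|$.
\end{proof}

Applying (F1) to the blocks of level $0$ gives $\|\bm{r}-\bm{c}^t_0\|\le\lambda$.
So (\ref{eq:chain}) and Claim~\ref{cl:3} yield
\[
|\ip{\bm{r}-\bm{c}^t_m}{\bm{f}}|\le\left(\lambda+\tfrac92mD\tau\right)\|\bm{f}\|\le5mD\tau\|\bm{f}\| .
\]
Let $\Delta=\|\bm{x}-\bm{y}\|$.
We show that $J^t_m\le\Delta^2+20mD\tau$.
This is clear if $\Delta\ge1$, because $J^t_m\le1$.
Otherwise $\|\bm{f}\|\le2$, since $\bm{r}=(\bm{x}-\bm{y})+\bm{f}$.
Then (F2) gives
\begin{align*}
J^t_m&=\ip{\bm{r}-\bm{c}^t_m}{\bm{x}-\bm{y}}+\ip{\bm{r}-\bm{c}^t_m}{\bm{f}}\\
&\le\Delta\sqrt{J^t_m}+10mD\tau\le\frac{J^t_m+\Delta^2}{2}+10mD\tau,
\end{align*}
as required.
Finally, $J^T_m\le J^t_m$, so (E2) and Lemma~\ref{lem:est} give
\[
\|\bm{x}-\bm{h}'\|^2\le J^T_m+\frac{\tau^2}{300}\le\Delta^2+21mD\tau=\Delta^2+\frac\varepsilon2 .\qedhere
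\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
In the degenerate case of Section~\ref{sec:code}, the identity matrix meets all the bounds.
So assume that $k$, $D$, $1/\varepsilon$, $\ln(1/\delta)$ and $R$ are at most $N$.

First, we bound the error.
The probes of a round are independent of the hypothesis at its start.
Hence the conclusion of Lemma~\ref{lem:round} holds in all $R$ rounds with probability at least $1-\delta$.
In that case
\[
\|\bm{x}-\hat{\bm{x}}\|^2\le\frac{\|\bm{x}-\bm{y}\|^2}{1-\varepsilon/2}+\left(\frac\varepsilon2\right)^R\|\bm{x}\|^2\le(1+\varepsilon)\|\bm{x}-\bm{y}\|^2+\nu\|\bm{x}\|^2 .
\]

Next, we count the rows.
Let $k'=k+\ln(1/\delta)$.
We have $T=O(m\tau^{-4})$, $H=O(m)$, $P=O(k'm^2\tau^{-2})$ and $\ln A=O(Dm)$.
An ordinary probe has height $O(Dm\tau^{-8})$, and a final probe has height $O(k'Dm\tau^{-8})$.
There are $RTm(H+1)P$ ordinary probes and $R$ final probes.
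So the number of rows is $O(Rk'Dm^6\tau^{-14})=O(Rk'(Dm/\varepsilon)^{20})$.

Finally, we bound the time.
The number of probes and their heights are $N^{O(1)}$, and $A=N^{O(D)}$.
It remains to implement Line~\ref{line:qp} of Fit.
If $E=0$, take $\hat\alpha=0$.
Otherwise, every $\alpha\ge0$ with $F(\alpha)\le0$ lies in the simplex $\{\alpha\ge0\mid|\alpha|\le2E/\lambda^2\}$.
For a convex quadratic function on a simplex, $i$ iterations of the Frank-Wolfe method give additive error at most $2C/(i+2)$, where $C$ is the maximum of the Hessian form on differences of two feasible points \citep[Theorem~1]{J13}.
The atoms are unit vectors, so $C\le40E^2/\lambda^4$.
Thus $O(\eta^{-1}\lambda^{-4})=N^{O(1)}$ iterations suffice, each taking time polynomial in $N$ and $A$.
If the resulting value of $F$ is positive, we replace the result by $0$.
\end{proof}

\section{Proof of Theorem~\ref{th:lz}}\label{app:lz}

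\begin{lemma}\label{lem:parse}
If $\bm{y}$ has a parsing of order $D$ with at most $k$ phrases, then $\bm{y}$ is $(4k,D)$-repetitive.
\end{lemma}
\begin{proof}
Fix $\ell<m$ and let $L=2^\ell$.
In this proof, a polynomial means the sequence of values on consecutive integers of a polynomial of degree less than $D-1$.
The polynomials of a given length form a space of dimension at most $D-1$ that does not depend on the starting point.

Put the first and the last block in groups of their own, with any windows.
For any other block $b$, let $I_0$ be the union of $b$ and its two neighbors.
Start with $I=I_0$.
While $I$ lies inside a phrase that is a copy with shift $\sigma$, replace $I$ by $I-\sigma$.
The process ends because $I$ moves to the left.
Throughout, $\bm{y}[I_0]$ is a multiple of $\bm{y}[I]$ plus a polynomial.

If the last $I$ lies inside a phrase, then that phrase is a polynomial, and so is $\bm{y}[I_0]$.
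Put all such blocks in one group, with any windows.

Otherwise, the last $I=[p,p+3L)$ contains positions $j-1$ and $j$, where $j>0$ is the start of a phrase.
Let $p'=L\lceil p/L\rceil$.
The interval $I'=[p',p'+2L)$ lies in $I$ and contains the middle third of $I$.
Let $W_b$ be the corresponding subinterval of $I_0$.
It is a window of $b$, and $\bm{y}[W_b]$ is a multiple of $\bm{y}[I']$ plus a polynomial.
Group these blocks by $p'$, so that each group spans a space of dimension at most $D$.
Since $p'$ is a multiple of $L$ with $j-3L<p'<j+L$, each $j$ gives at most four groups.
The total number of groups is at most $2+1+4(k-1)\le4k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lz}]
Let $\varepsilon'=\varepsilon/10$.
Take the scheme $(\Phi,\mathrm{Dec})$ of Theorem~\ref{th:main} for $(4k,1)$-repetitive signals, with accuracy $\varepsilon'$, with $\nu=\varepsilon'/(289N^3)$, and with failure probability
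\[
\delta'=\frac{\delta}{2(2B+1)(4N+1)^k}.
\]
We also measure $\Psi\bm{x}$ for an independent matrix $\Psi$ of uniform signs with $\lceil6\varepsilon'^{-2}\ln(4(2B+1)/\delta)\rceil$ rows.
Since $\log(1/\delta')=O(km+\log(B/\delta))$ and $\log(1/\nu)=O(m/\varepsilon)$, the number of rows is as stated.
If it exceeds $N$, we use the identity matrix instead.

Let $\xi_j=2^{B-j}$ and $\bm{h}^{(0)}=\bm{0}$.
For $j=0,\dots,2B$, the decoder computes the candidate
\[
\bm{x}^{(j)}=\bm{h}^{(j)}+\mathrm{Dec}(\Phi\bm{x}-\Phi\bm{h}^{(j)})
\]
and obtains $\bm{h}^{(j+1)}$ from it as follows.
\begin{enumerate}
\item Clip the entries to $[-2^{B+1},2^{B+1}]$.
\item Sort the entries, and cut the sorted list into clusters wherever two consecutive entries differ by more than $2\xi_{j+1}$.
\item Replace each entry by the minimum of its cluster, rounded down to a multiple of $\xi_{j+1}$ by binary search.
\end{enumerate}
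The output is the candidate that minimizes $\|\Psi\bm{x}-\Psi\bm{x}^{(j)}\|$.
The total time is $(NB)^{O(1)}$.

The signals with at most $k$ phrases form a finite union of subspaces, which contains $\bm{0}$ because $k\ge2$.
Let $\bm{y}$ be a nearest such signal to $\bm{x}$, and let $\Delta=\|\bm{x}-\bm{y}\|$.
Then $\Delta\le\|\bm{x}\|$, so $\|\bm{y}\|\le2^{B+1}$.
Let $V$ be the space of vectors $\bm{v}$ such that $y_i=y_{i'}$ implies $v_i=v_{i'}$.
An LZ77 parsing of $\bm{y}$ is also one of every $\bm{v}\in V$, so all vectors in $V$ are $(4k,1)$-repetitive by Lemma~\ref{lem:parse}.
Define
\[
\mathcal{H}_j=\{\bm{h}\in V\cap(\xi_j\mathbb{Z})^N\mid\|\bm{h}-\bm{y}\|_\infty\le2N\xi_j\}.
\]
Each value of $\bm{y}$ first occurs in a phrase of one position.
So $\bm{y}$ takes at most $k$ values, and $|\mathcal{H}_j|\le(4N+1)^k$.
These sets do not depend on $\Phi$.
Hence, with probability at least $1-\delta/2$, the guarantee of Theorem~\ref{th:main} holds for all pairs $(\bm{x}-\bm{h},\bm{y}-\bm{h})$ with $\bm{h}\in\mathcal{H}_0\cup\dots\cup\mathcal{H}_{2B}$.
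Assume that it does.

Suppose $\bm{h}^{(j)}\in\mathcal{H}_j$, which is true for $j=0$.
Then
\[
\|\bm{x}-\bm{h}^{(j)}\|\le\Delta+2N^{3/2}\xi_j\le17N^{3/2}\max\{\Delta,\xi_j/8\},
\]
and therefore
\begin{equation}
\|\bm{x}-\bm{x}^{(j)}\|^2\le(1+\varepsilon')\Delta^2+\varepsilon'\max\{\Delta,\xi_j/8\}^2 .\label{eq:cand}
\end{equation}
Suppose in addition that $\Delta\le\xi_j/8$.
Then (\ref{eq:cand}) gives $\|\bm{x}^{(j)}-\bm{y}\|\le(\sqrt3+1)\xi_j/8\le\xi_{j+1}$, and clipping does not increase this distance.
Entries at positions with the same value of $\bm{y}$ thus differ by at most $2\xi_{j+1}$ and fall in the same cluster.
So $\bm{h}^{(j+1)}\in V$.
The replacement moves each entry by at most $(2N-1)\xi_{j+1}$, and hence $\bm{h}^{(j+1)}\in\mathcal{H}_{j+1}$.

By induction, (\ref{eq:cand}) holds for the first $j\le 2B$ with $\Delta>\xi_j/8$, or for $j=2B$ if there is none.
In both cases, this candidate satisfies
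\[
\|\bm{x}-\bm{x}^{(j)}\|^2\le(1+2\varepsilon')\Delta^2+\varepsilon'4^{-B}.
\]
The candidates do not depend on $\Psi$.
By (\ref{eq:jl}), with probability at least $1-\delta/2$, the normalized matrix $\Psi$ preserves the squared norms of all $2B+1$ vectors $\bm{x}-\bm{x}^{(j)}$ within a factor of $1\pm\varepsilon'$.
The output then satisfies
\[
\|\bm{x}-\hat{\bm{x}}\|^2\le\frac{1+\varepsilon'}{1-\varepsilon'}\left((1+2\varepsilon')\Delta^2+\varepsilon'4^{-B}\right)\le(1+\varepsilon)\Delta^2+2^{-B}.\qedhere
\]
\end{proof}

\end{document}
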